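# On the Power of Step-sizes under Worst-Case Data Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When SGD makes $K$ passes over $n$ functions in a worst-case order, its squared error on strongly convex problems is of order $1/K^2$. This is tight for constant step-sizes, even on quadratics, and Safran and Shamir conjectured that non-constant step-sizes give no substantial improvement. We prove that the conjecture holds for non-increasing schedules and fails in general. For quadratics, and for all smooth convex components with Lipschitz Hessians, an explicit oscillating schedule attains $\mathcal O\big(1/(nK)^2+\log^4 n/K^4\big)$ under any fixed order. The same rate is attainable, without inspecting any gradient, when an adversary reorders the data at every epoch. We also prove an $\Omega\big(1/(nK)^2+1/K^4\big)$ lower bound for all stable nonnegative step-sizes, even those chosen with full knowledge of the problem. This determines the minimax rate up to logarithms, and up to constants once $K\gtrsim n\log^2 n$.

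## I. Introduction

A learning algorithm does not always control the order of its data. Examples may be stored sorted by label, federated clients may become available in a fixed rotation, and an attacker may reorder the training set [7]. Worst-case orders model all these situations. The basic case is Incremental Gradient Descent (IGD), which repeats one arbitrary permutation at every epoch.

For constant step-sizes, the cost of a bad order is known. On smooth strongly convex sums, the squared error after $K$ epochs is $\tilde{\mathcal O}(1/K^2)$ for every order [2]–[4], and $\Omega(1/K^2)$ for IGD on quadratics [1]. The rate does not improve with $n$, although the method takes $nK$ steps. Safran and Shamir [1, Remark 4] conjectured that their rates cannot be substantially improved by non-constant step-sizes or averaging. Varying step-sizes are also posed as an open problem in [6].

We study the resulting question: *what is the best rate that step-sizes alone can achieve under a worst-case data order?*

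The answer is $\tilde\Theta\big(1/(nK)^2+1/K^4\big)$. This improves on constant step-sizes by a factor $\min(n,K)^2$, up to logarithms, and disproves the conjecture.

**Contributions.** The rates below refer to the squared distance of the last iterate from the optimum, with the other problem parameters fixed.

- We prove an $\Omega(1/K^2)$ lower bound for IGD under every stable non-increasing schedule.
- We construct a deterministic schedule that attains $\mathcal O\big(1/(nK)^2+\log^4 n/K^4\big)$ under any fixed order and in any dimension.
- We obtain the same rate against an adversary who chooses a new permutation at every epoch.
- We prove an $\Omega\big(1/(nK)^2+1/K^4\big)$ lower bound for all stable nonnegative step-sizes. Its first term holds for every order, so for $K\gtrsim n\log^2 n$ the best and the worst orders admit the same rate.

## II. Related Works

The $1/K^2$ rate of IGD was established in [2]. Its dependence on the condition number was sharpened in [3], [4] and shown to be tight for constant step-sizes in [5]. Adversarial reshuffling is analyzed in [8], with the same rate. Asymptotic lower bounds for polynomially decaying step-sizes on two components appear in [2] and, with momentum, in [10]. A recent survey [9] notes that lower bounds for non-constant schedules are missing in most settings.

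The faster rates known for the plain update require control of the order. Random reshuffling attains $\tilde{\mathcal O}(1/(nK)^2+1/(nK^3))$ under a Lipschitz Hessian [11]. GraB selects the order from observed gradients and attains $\tilde{\mathcal O}(1/(nK)^2)$, up to a dimension-dependent factor [12], [13]. The closest result to ours is FlipFlop [6], which reverses a worst-case order at every second epoch and attains $\tilde{\mathcal O}(1/(nK)^2+1/K^3)$ on quadratics. Reversal has also been combined with extragradient steps [14] and with momentum [15]. We improve on the FlipFlop rate, on a larger class, while leaving both the order and the update unchanged.

Several of our tools are classical. The second-order expansion of an epoch appears in [2], comparison with moving reference points in [3], and the link with splitting methods in [15]. Oscillating inputs are used to generate commutators in nonholonomic control [18]. Our factor $\log n$ comes from triangular truncation [19]. Our rule for adversarial orders follows the potential arguments of Blackwell [20] and of Frieze and Kannan [21]. The $1/K^4$ lower bound is a non-asymptotic analogue of the order barrier for splittings with positive coefficients [16], [17].

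## III. The Effect of Step-sizes on Ordering Bias

The leading bias caused by a data order is described by an antisymmetric $n\times n$ matrix. This matrix depends on the order and on the step-sizes, but not on the objective. We show that oscillating step-sizes can keep it from growing with time.

### A. Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $J=\lceil\log_2 n\rceil$ and $T=nK$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The entrywise product is $\circ$. For real $n\times n$ matrices we use

$$
\langle M,M'\rangle=\frac1{n^2}\sum_{i,j}M_{ji}M'_{ji},\qquad \|M\|_\square=\frac1{n^2}\max_{u,v\in[-1,1]^n}v^\top Mu .
$$

*Setting.* The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with minimizer $\theta^*$. The algorithm runs

$$
\theta_t=\theta_{t-1}-\eta_t\nabla f_{i_t}(\theta_{t-1}),\qquad t\in[T],\tag{1}
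$$

and returns $\theta_T$. In each of the $K$ epochs, the indices $i_t$ form a permutation of $[n]$. Under a *fixed order*, this permutation is always $1,\dots,n$. Under an *adversarial order*, it is chosen with full knowledge of the problem, the step-size rule and the past.

### B. Assumptions

**Assumption III.1 (Convexity and smoothness).** Each $f_i$ is convex and twice differentiable, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. The average $f$ is $\mu$-strongly convex.

**Assumption III.2 (Heterogeneity and initialization).** There are $G,D>0$ such that $\|\nabla f_i(\theta^*)\|\le G$ for all $i$, and $\|\theta_0-\theta^*\|\le D$.

Quadratics correspond to $\rho=0$. We set

$$
\kappa=L/\mu,\qquad \chi=\kappa+\rho G/\mu^2 .
$$

We call step-sizes *admissible* if $0\le\eta_t\le 1/(8\mu)$ for all $t$. For $\kappa\ge16$, this includes the whole stable range $[0,2/L]$.

### C. Convergence under Non-increasing Step-sizes

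The conjecture is correct for polynomial, exponential, cosine and step decay, and for every other admissible non-increasing schedule.

**Theorem III.3.** *Let $n\ge3$ and $\kappa\ge5$. There is a quadratic problem on $\mathbb R^3$ satisfying Assumptions III.1–III.2 such that, under the fixed order and for all admissible non-increasing step-sizes,*

$$
\|\theta_T-\theta^*\|\ge c\min\Big\{D,\ \frac{G}{\mu K}\Big\}.
$$

*Proof sketch.* Each coordinate is in turn contracted, pushed up and pushed down, and the three coordinates go through these stages out of phase. Their sum is a response to the initialization plus a forced response. Monotonicity makes every term of the forced response nonnegative, and Cauchy–Schwarz bounds their total from below. See Appendix B.1.

### D. Schedule Construction

Fix an integer $R\ge1$. A *block* consists of eight phases of $R$ epochs each. It is specified by a mass $h>0$ and by vectors $u,v\in\mathbb R^n$ with $u_i^2+v_i^2=1$ for all $i$. In the eight phases, the vector $a$ of component weights is

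$$
\mathbf 1+u,\quad \mathbf 1+v,\quad \mathbf 1-u,\quad \mathbf 1-v,\quad \mathbf 1-u,\quad \mathbf 1-v,\quad \mathbf 1+u,\quad \mathbf 1+v .\tag{2}
$$

Component $i$ is processed with step-size $h\,a_i/(8Rn)$. The weights lie in $[0,2]$, and every component receives total step-size $h/n$ over the block.

Let $a(t)$ be the weight used at iteration $t$. The *area matrix* of the block is

$$
A_{ji}=\frac1{(8R)^2}\sum_{t:\,i_t=j}\ \sum_{s:\,i_s=i}\operatorname{sign}(t-s)\,a(s)\,a(t),
$$

where $s,t$ range over the block. It is antisymmetric with entries in $[-1,1]$, and $A_{ji}$ measures how much $i$ precedes $j$.

For an epoch $k$, let $a^k$ be its weight vector. Let $S^k$ be its *order matrix*: $S^k_{ji}=1$ if $j$ comes after $i$, $S^k_{ji}=-1$ if $j$ comes before $i$, and $S^k_{ii}=0$.

**Lemma III.4 (Area of a block).** *For any permutations,*

$$
A=\frac1{16}\big(vu^\top-uv^\top\big)+\frac1{64R^2}\sum_{k=1}^{8R}S^k\circ\big(a^k(a^k)^\top\big).\tag{3}
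$$

We control the first term. The order enters only through the second, whose entries are $\mathcal O(1/R)$. The difficulty is that the first term has rank at most two, while the second can have rank close to $n$. The cancellation must therefore be spread over many blocks.

We run blocks $b=1,2,\dots$ with masses

$$
h_b=\frac{48}{\mu(b+b_0)},\qquad b_0=\lceil 4\cdot10^4\chi^2\rceil .\tag{4}
$$

All resulting step-sizes are at most $1/(8L)$, hence admissible. Let $A_b$ be the area matrix of block $b$, and set $M_b=A_1+\dots+A_b$ and $M_0=0$.

**Lemma III.5 (From area to error).** *Let Assumptions III.1–III.2 hold. Run $B\ge1$ blocks with masses (4), with any permutations and any choice of $(u,v)$ in each block. Suppose that, for some $\beta\ge1$,*

$$
\|M_B\|_\square\le\beta,\qquad \frac1B\sum_{b=0}^{B-1}\|M_b\|_\square\le\beta .
$$

*Then the iterate $\theta$ at the end of block $B$ satisfies*

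$$
\|\theta-\theta^*\|\le D\Big(\frac{b_0}{B}\Big)^3+\frac{CG}{\mu}\Big(\frac{\sqrt\kappa}{nRB}+\frac{\beta\chi^3}{B^2}\Big).
$$

The two lemmas are proved in Appendices B.2 and B.3.

### E. Convergence under Oscillating Step-sizes

*Fixed order.* Take $R=10J$. For $m,\ell\in[n-1]$, define

$$
\omega_m=\frac{\pi m}{n},\qquad q_m=\frac{1/m}{\sum_{l=1}^{n-1}1/l},\qquad \phi(\ell)=2+\sum_{m=1}^{n-1}q_m\cos(\omega_m\ell),
$$

$$
\hat\phi_m=\frac2n\sum_{\ell=1}^{n-1}\phi(\ell)\sin(\omega_m\ell),\qquad p_{m,s}=\frac12\Big(q_m-\frac{s\,\hat\phi_m}{R}\Big),\quad s=\pm1 .\tag{5}
$$

A block in *mode* $(m,s)$ uses $u_i=\cos(\omega_m i)$ and $v_i=s\sin(\omega_m i)$. We will show that $p$ is a probability vector. We list the modes so that, for every $b$, mode $(m,s)$ occurs $b\,p_{m,s}$ times among the first $b$ blocks, up to an error of at most one. Such a list exists by Tijdeman's theorem (Fact A.2). We run $\lfloor K/(8R)\rfloor$ blocks and set the remaining step-sizes to zero.

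**Theorem III.6.** *Under Assumptions III.1–III.2 and the fixed order, this schedule, which depends only on $n,K,\mu,\chi$, guarantees for every $K\ge1$ that*

$$
\|\theta_T-\theta^*\|\le CD\Big(\frac{\chi^2J}{K}\Big)^3+\frac{CG}{\mu}\Big(\frac{\sqrt\kappa}{nK}+\frac{\chi^3J^2}{K^2}\Big).\tag{6}
$$

*Proof sketch.* The frequencies (5) make the average area matrix exactly zero. They are nonnegative because the $m$-th harmonic of the order has size $\mathcal O(1/m)$, and these sizes sum to $\mathcal O(R)$. Distinct harmonics are nearly orthogonal, so the rounding errors of the modes do not add up, and $\|M_b\|_\square\le1$ for all $b$. See Appendix B.4.

*Adversarial order.* No single Fourier basis is now adapted to all epochs, so we choose $(u,v)$ greedily. Let $\gamma\in(0,1]$ be an absolute constant and take $R=\lceil32J/\gamma\rceil$. Before block $b$, find $\bar u,\bar v\in\{\pm1\}^n$ such that

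$$
\frac1{n^2}\,\bar v^\top M_{b-1}\bar u\le-\gamma\|M_{b-1}\|_\square,\tag{7}
$$

and use $(u,v)=(\bar u,\bar v)/\sqrt2$. Exhaustive search achieves $\gamma=1$. The algorithm of Alon and Naor [22] achieves an absolute constant $\gamma>0$ in deterministic polynomial time.

Let $N=\lfloor K/(8R)\rfloor$. If $N<2$, all step-sizes are zero. Otherwise, we set them to zero after the first block $B\ge N/2$ with $\|M_B\|_\square\le1/\gamma$.

**Theorem III.7.** *Under Assumptions III.1–III.2, this rule guarantees (6) for every adversarial order and every $K\ge1$. The step-size assigned to each component in an epoch is determined by $n,K,\mu,\chi$ and the permutations of the earlier epochs.*

*Proof sketch.* Consider the potential $\langle M_b,M_b\rangle$. To first order, the greedy choice lowers it by a constant multiple of $\|M_{b-1}\|_\square$, while the order raises it by only $\mathcal O(J/R)\|M_{b-1}\|_\square$. The second-order change is bounded by a constant. Hence $\|M_b\|_\square$ is bounded on average. See Appendix B.5.

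For large $K$, the square of (6) is $\mathcal O\big(\kappa G^2/(\mu^2n^2K^2)\big)$. The best previous guarantee for arbitrary orders is $\tilde{\mathcal O}\big(\kappa G^2/(\mu^2K^2)\big)$ [4], which does not need Lipschitz Hessians. The leading term thus gains a factor $n^2$, with the same dependence on $\kappa$.

### F. A Matching Lower Bound

**Theorem III.8.** *Let $n\ge2$ and $\kappa\ge5$. There is a quadratic problem on $\mathbb R^2$ satisfying Assumptions III.1–III.2 such that, under the fixed order and for all admissible step-sizes,*

$$
\|\theta_T-\theta^*\|\ge c\min\Big\{D,\ \frac G\mu\Big(\frac1{nK}+\frac1{K^2}\Big)\Big\}.
$$

*On the same problem, $\|\theta_T-\theta^*\|\ge c\min\{D,\,G/(\mu nK)\}$ for every sequence of indices and all admissible step-sizes.*

*Proof sketch.* We use a quadratic function $Z$ that vanishes at the optimum and whose level sets are tangent to the heterogeneous part of every gradient. Each step discounts $Z$ and adds at least a multiple of $\eta_t^2+\eta_t\|\theta_{t-1}\|^2$. The first summand gives the $1/(nK)$ term. The second gives $1/K^2$, because consecutive steps on copies of one function force the iterate to move. See Appendix B.6.

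The problem does not depend on the step-sizes, and the bound holds for each sequence separately. It therefore also covers randomized and gradient-dependent rules.

**Corollary III.9 (Minimax rate).** *Fix $\mu,L,\rho,G,D$ with $\kappa\ge5$. Let $\mathcal E(n,K)$ be the infimum, over admissible step-size rules, of the worst-case value of $\|\theta_T-\theta^*\|^2$. For both fixed and adversarial orders,*

$$
\mathcal E(n,K)=\Omega\Big(\frac1{(nK)^2}+\frac1{K^4}\Big),\qquad \mathcal E(n,K)=\mathcal O\Big(\frac1{(nK)^2}+\frac{\log^4n}{K^4}\Big).
$$

*The same bounds hold for $f(\theta_T)-f(\theta^*)$.*

*Proof.* The lower bound is Theorem III.8. For $K\ge J$, the first term of (6) is $\mathcal O(J^2/K^2)$. For $K<J$, zero step-sizes give error $D\le DJ^2/K^2$. The optimality gap lies between $\mu/2$ and $L/2$ times the squared distance. ∎

## IV. Conclusions

The $1/K^2$ barrier for worst-case orders holds for all admissible non-increasing schedules, and oscillating schedules break it. The optimal last-iterate rate is $\tilde\Theta(1/(nK)^2+1/K^4)$, whether the order is fixed or adversarial.

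A factor of up to $\log^4n$ separates our bounds when $K\lesssim n\log^2n$, and we have not optimized the constants or the powers of $\chi$. The lower bounds do not cover averaged iterates, negative step-sizes or step-sizes above $1/(8\mu)$. Like the conjecture, our results concern the plain update (1); methods that store gradients can converge linearly.

## Appendix: Deferred Proofs

Replace $f_i(\theta)$ by $\frac{\mu}{G^2}f_i(\theta^*+\frac G\mu\theta)$ and $\eta_t$ by $\mu\eta_t$. This preserves (1) and divides distances by $G/\mu$. We may therefore assume throughout that

$$
\theta^*=0,\qquad \mu=G=1,\qquad L=\kappa,\qquad \chi=\kappa+\rho .
$$

We write $g_i=\nabla f_i(0)$ and $H_i=\nabla^2f_i(0)$, so that $\sum_ig_i=0$. We also set

$$
H=\frac1n\sum_iH_i,\qquad \zeta=\frac1n\sum_iH_ig_i,\qquad \Gamma(M)=\frac1{n^2}\sum_{i,j}M_{ji}H_jg_i .
$$

Recall that a gradient step of size at most $1/\kappa$ on a convex $\kappa$-smooth function is nonexpansive.

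### A. Auxiliary Lemmas

**Fact A.1 (Grothendieck's inequality; see [22]).** *For a real matrix $M$ and vectors $x_j,y_i$ in the unit ball of a real Hilbert space, $n^{-2}\sum_{i,j}M_{ji}\,x_j^\top y_i\le2\|M\|_\square$.*

Taking $x_j=H_je/\kappa$ for a unit vector $e$, and $y_i=g_i$, gives

$$
\|\Gamma(M)\|\le2\kappa\|M\|_\square .\tag{8}
$$

**Fact A.2 (Tijdeman [23]).** *For every probability vector $p$ on a finite set, there is an infinite sequence with the following property. For every $b$, the number of occurrences of each element $e$ among the first $b$ terms differs from $b\,p_e$ by at most $1$.*

**Lemma A.3.** *For every order matrix $S$ and every real matrix $M$, $\|S\circ M\|_\square\le2J\|M\|_\square$.*

*Proof.* Write the position of each component, counted from $0$, with $J$ binary digits. Fix $l\in[J]$ and draw an independent uniform sign for every prefix of length $l-1$. Let $\epsilon_i$ be the sign of the prefix of component $i$. Set $(x_i,y_i)=(\epsilon_i,0)$ if its $l$-th digit is $1$, and $(x_i,y_i)=(0,\epsilon_i)$ otherwise.

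The matrix $\mathbb E[xy^\top-yx^\top]$ agrees with $S$ on the pairs whose positions first differ at digit $l$, and is zero elsewhere. Summing over $l$ gives $S$. Each of the $2J$ resulting terms acts on $M$ by multiplying rows and columns by numbers in $[-1,1]$ and then averaging. Neither operation increases $\|\cdot\|_\square$. ∎

**Lemma A.4 (Expansion of a block).** *Consider a block with mass $h\le1/\kappa$ and area matrix $A$. Start it at a point $y$ with $\|y\|\le rh$, where $r\ge1$. Then all its iterates have norm at most $2rh$, and its endpoint is*

$$
\Psi(y)=y-hHy+\frac{h^2}2\Gamma(A)-\varepsilon h^2\zeta+e,\qquad \varepsilon=\frac3{32Rn},\qquad\|e\|\le2h^3(\kappa^2r+\rho r^2).
$$

*Proof.* Let $y_t$ be the iterates. Step $t$ is nonexpansive and maps $0$ to $-\eta_tg_{i_t}$. Hence $\|y_t\|\le\|y\|+h\le2rh$. It follows that

$$
\|\nabla f_i(y_t)-g_i-H_iy_t\|\le2\rho r^2h^2,\qquad\Big\|y_t-y+\sum_{s\le t}\eta_sg_{i_s}\Big\|\le2\kappa rh^2 .
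$$

Substitute both estimates into $\Psi(y)=y-\sum_t\eta_t\nabla f_{i_t}(y_{t-1})$. Since $\sum_t\eta_tg_{i_t}=0$ and $\sum_t\eta_tH_{i_t}=hH$,

$$
\Psi(y)=y-hHy+\sum_{s<t}\eta_s\eta_tH_{i_t}g_{i_s}+e,
$$

with $e$ bounded as stated. The double sum equals $h^2\Gamma(Q)$, where

$$
Q_{ji}=(8R)^{-2}\sum_{s<t,\ i_s=i,\ i_t=j}a(s)a(t).
$$

By definition, $Q-Q^\top=A$. The weights of component $i$ sum to $8R$, and their squares sum to $R(8+4u_i^2+4v_i^2)=12R$. Hence $Q+Q^\top=\mathbf 1\mathbf 1^\top-\frac3{16R}I$. The claim follows from $\Gamma(\mathbf 1\mathbf 1^\top)=0$ and $\Gamma(I)=\zeta/n$. ∎

**Lemma A.5 (Contraction of a block).** *Consider a block with mass $h\le1/\kappa$. Suppose that its iterates $y_t$ from $y$ satisfy $\rho\|y_t\|\le1/16$. Then, for every $x$,*

$$
\|\Psi(x)-\Psi(y)\|\le(1-h/16)\|x-y\|.
$$

*Proof.* Let $\delta_t$ be the difference of the two trajectories, so that $\|\delta_t\|\le\|\delta_0\|$. Define $\varphi_i(\delta)=f_i(\delta)-f_i(0)-g_i^\top\delta$. This function is convex and $\kappa$-smooth, with minimum value $0$ at $0$. We have

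$$
\|\nabla f_i(z+\delta)-\nabla f_i(z)-\nabla\varphi_i(\delta)\|=\Big\|\int_0^1\big(\nabla^2f_i(z+s\delta)-\nabla^2f_i(s\delta)\big)\delta\,ds\Big\|\le\rho\|z\|\|\delta\| .
$$

Let $\tilde\delta_0=\delta_0$ and $\tilde\delta_t=\tilde\delta_{t-1}-\eta_t\nabla\varphi_{i_t}(\tilde\delta_{t-1})$. By nonexpansiveness and the last display, $\|\delta_t-\tilde\delta_t\|\le h\|\delta_0\|/16$ throughout the block. It remains to show that $\|\tilde\delta_{\rm end}\|\le(1-h/8)\|\delta_0\|$.

Put $E=\sum_t\eta_t\varphi_{i_t}(\tilde\delta_{t-1})$. Smooth convexity gives

$$
\delta^\top\nabla\varphi_i(\delta)\ge\varphi_i(\delta)+\frac{\|\nabla\varphi_i(\delta)\|^2}{2\kappa},\qquad\|\nabla\varphi_i(\delta)\|^2\le2\kappa\varphi_i(\delta).
$$

The first inequality and $\eta_t\le1/\kappa$ yield $\|\tilde\delta_{\rm end}\|^2\le\|\delta_0\|^2-2E$. The second yields $\|\tilde\delta_t-\delta_0\|^2\le2\kappa hE$ by Cauchy–Schwarz. Together with smoothness, it also yields $\varphi_i(\delta_0)\le2\varphi_i(\delta)+\kappa\|\delta-\delta_0\|^2$ for all $\delta$. Every component has total step-size $h/n$, so

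$$
\frac h2\|\delta_0\|^2\le h\big(f(\delta_0)-f(0)\big)=\sum_t\eta_t\varphi_{i_t}(\delta_0)\le2E+2\kappa^2h^2E\le4E .
$$

Thus $\|\tilde\delta_{\rm end}\|^2\le(1-h/4)\|\delta_0\|^2\le(1-h/8)^2\|\delta_0\|^2$. ∎

### B. Proofs of Main Results

#### B.1. Proof of Theorem III.3

Let $\nu=\lfloor n/3\rfloor$, $\lambda=n/\nu\le5$ and $g=1/\sqrt2$. Split the first $3\nu$ components into three consecutive groups of size $\nu$, and let the remaining components be zero. With coordinates indexed modulo $3$, every component of group $l$ is

$$
\frac\lambda2x_l^2-g\,x_{l-1}+g\,x_{l-2}.
$$

Then $f(x)=\|x\|^2/2$. Start every coordinate at $\delta=D/\sqrt3$. Both assumptions hold.

Number the successive visits to groups as $j=1,\dots,3K$. Let $\tau_j$ be the sum of the step-sizes in visit $j$, with $\tau_j=0$ outside this range. Let $r_j=\prod_t(1-\lambda\eta_t)$ be the product over that visit, with $r_j=1$ for $j>3K$. For $j\ge-2$, set

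$$
P_j=\prod_{i\ge1}r_{j+3i}.
$$

All visits have the same length and the step-sizes are non-increasing. Hence $r_j\in[0,1]$ is non-decreasing in $j$, and so is $P_j$.

Coordinate $l$ is multiplied by $r_j$ in each visit $j\equiv l$. It then gains $g(\tau_{j+1}-\tau_{j+2})$ over the next two visits. We separate the responses to the initialization and to these inputs, as in the linear-system analysis of [10]. The sum of the three final coordinates is

$$
\delta(P_{-2}+P_{-1}+P_0)+g\sum_{j=-2}^{3K}P_j(\tau_{j+1}-\tau_{j+2})\ \ge\ \delta P_{-1}+g\sum_{j=1}^{3K}\tau_j\Delta_j,
$$

where we summed by parts and set $\Delta_j=P_{j-1}-P_{j-2}$. By monotonicity,

$$
0\le\Delta_j\le P_j-P_{j-3}=(1-r_j)P_j\le\lambda\tau_j .
$$

Moreover, $\sum_{j=1}^{3K}\Delta_j=1-P_{-1}$. By Cauchy–Schwarz,

$$
\sqrt3\,\|\theta_T\|\ge\delta P_{-1}+\frac g\lambda\sum_j\Delta_j^2\ge\delta P_{-1}+\frac{g(1-P_{-1})^2}{3\lambda K}\ge\min\Big\{\frac\delta2,\frac g{60K}\Big\}.
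$$

∎

#### B.2. Proof of Lemma III.4

Pairs $(s,t)$ in the same epoch give the second term of (3). Pairs in different epochs of the same phase cancel, because those epochs have equal weights.

Write the weight vector of phase $l$ as $\mathbf 1+\alpha_lu+\alpha'_lv$, where

$$
\alpha=(1,0,-1,0,-1,0,1,0),\qquad\alpha'=(0,1,0,-1,0,-1,0,1).
$$

Pairs in different phases contribute to $A_{ji}$ the amount

$$
\frac1{64}\sum_{l,l'=1}^8\operatorname{sign}(l-l')\,(1+\alpha_lu_j+\alpha'_lv_j)(1+\alpha_{l'}u_i+\alpha'_{l'}v_i).
$$

The coefficients of $1$, $u_ju_i$ and $v_jv_i$ vanish by antisymmetry. The linear terms vanish because $\sum_{l'}\operatorname{sign}(l-l')=2l-9$ and

$$
\sum_l(2l-9)\alpha_l=-7+3-1+5=0,\qquad\sum_l(2l-9)\alpha'_l=-5+1-3+7=0 .
$$

Finally, $\sum_{l,l'}\operatorname{sign}(l-l')\alpha'_l\alpha_{l'}=4$, since $l=2$ and $l=6$ contribute $2$ each and the other values contribute $0$. What remains is $(v_ju_i-u_jv_i)/16$. ∎

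#### B.3. Proof of Lemma III.5

Let $w=H^{-1}\zeta$. Since each $H_i$ is positive semidefinite, Cauchy–Schwarz gives

$$
w^\top Hw=\frac1n\sum_iw^\top H_ig_i\le\sqrt{w^\top Hw}\,\sqrt\kappa .
$$

As $H\succeq I$, we obtain $\|w\|\le\sqrt\kappa$.

For $b\ge0$, put $s_b=b+b_0$ and $h_b=48/s_b$. Then $h_b\le1/\kappa$, $h_{b-1}\le2h_b$ and $0\le h_{b-1}-h_b\le h_b^2$. With $\varepsilon$ as in Lemma A.4, define the reference points

$$
z_b=\frac{h_b^2}2\Gamma(M_b)-\varepsilon h_bw .
$$

The entries of $M_b$ are at most $b$ in absolute value. By (8),

$$
\|z_b\|\le\kappa bh_b^2+\sqrt\kappa\,h_b\le49\kappa h_b .
$$

So Lemma A.4 applies to block $b$ started at $z_{b-1}$, with $r=100\kappa$. Its iterates satisfy $\rho\|y_t\|\le9600\kappa\rho/b_0\le1/16$, because $\kappa\rho\le\chi^2/4$. Hence Lemma A.5 applies too.

Let $\Psi_b$ be the map of block $b$. Using Lemma A.4, $M_b=M_{b-1}+A_b$ and $Hw=\zeta$,

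$$
\begin{aligned}
\Psi_b(z_{b-1})-z_b={}&\frac{h_{b-1}^2-h_b^2}2\,\Gamma(M_{b-1})-\frac{h_bh_{b-1}^2}2\,H\,\Gamma(M_{b-1})\\
&-\varepsilon(h_{b-1}-h_b)\,w+\varepsilon h_b(h_{b-1}-h_b)\,\zeta+e,
\end{aligned}
$$

where $\|e\|\le C\chi^3h_b^3$. By (8) and $\|\zeta\|\le\kappa$,

$$
\|\Psi_b(z_{b-1})-z_b\|\le\varepsilon\sqrt\kappa\,h_b^2+Ch_b^3\big(\kappa^2\|M_{b-1}\|_\square+\chi^3\big).
$$

Let $E_b$ be the distance from $z_b$ to the true iterate after block $b$. We have

$$
1-h_b/16=1-3/s_b\le(s_{b-1}/s_b)^3 .
$$

Lemma A.5 and the triangle inequality then give

$$
s_b^3E_b\le s_{b-1}^3E_{b-1}+C\big(\varepsilon\sqrt\kappa\,s_b+\kappa^2\|M_{b-1}\|_\square+\chi^3\big).
$$

Sum over $b\le B$ and use $E_0\le D+48\varepsilon\sqrt\kappa/b_0$:

$$
s_B^3E_B\le b_0^3D+C\big(\varepsilon\sqrt\kappa\,s_B^2+\beta\chi^3B\big).
$$

Also $\|z_B\|\le\kappa\beta h_B^2+\varepsilon\sqrt\kappa\,h_B$. Adding the bounds on $E_B$ and $\|z_B\|$, with $s_B\ge B$, proves the lemma. ∎

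#### B.4. Proof of Theorem III.6

*The frequencies form a probability vector.* Let $\mathcal H=\sum_{l=1}^{n-1}1/l\le J$. For an integer $k$, the sum

$$
W(k)=\sum_{\ell=1}^{n-1}\sin(\pi k\ell/n)
$$

equals $0$ if $k$ is even and $\cot(\pi k/(2n))$ if $k$ is odd. Thus $|W(k)|\le n/\operatorname{dist}(k,2n\mathbb Z)$ whenever $k\notin2n\mathbb Z$. From (5),

$$
\hat\phi_m=\frac4nW(m)+\frac1n\sum_{l=1}^{n-1}q_l\big(W(m+l)+W(m-l)\big).
$$

The term $l=m$ is zero. For $l\ne m$, both $m+l$ and $m-l$ are at distance at least $|m-l|$ from $2n\mathbb Z$. Using $m\le l+|m-l|$,

$$
|\hat\phi_m|\le\frac4m+\frac2{\mathcal H}\sum_{l\ne m}\frac1{l\,|m-l|}\le\frac4m+\frac2{m\mathcal H}\sum_{l\ne m}\Big(\frac1l+\frac1{|m-l|}\Big)\le\frac{10}m\le Rq_m .
$$

Hence $p_{m,s}\ge0$, and $\sum_{m,s}p_{m,s}=\sum_mq_m=1$.

*The average area is zero.* Put $\ell=j-i$. In mode $(m,s)$,

$$
\sum_ka^k_ja^k_i=4R(2+u_ju_i+v_jv_i)=4R\big(2+\cos(\omega_m\ell)\big).
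$$

By Lemma III.4, the area matrix of this mode is

$$
A^{m,s}_{ji}=\frac1{16}\Big[s\sin(\omega_m\ell)+\frac{\operatorname{sign}(\ell)}R\big(2+\cos(\omega_m\ell)\big)\Big].
$$

Inversion of the discrete sine transform gives $\phi(\ell)=\sum_m\hat\phi_m\sin(\omega_m\ell)$ for $\ell\in[n-1]$. For these $\ell$,

$$
\sum_{m,s}p_{m,s}A^{m,s}_{ji}=\frac1{16R}\Big[-\sum_m\hat\phi_m\sin(\omega_m\ell)+\phi(\ell)\Big]=0 .
$$

Antisymmetry gives the same conclusion for $\ell\le0$.

*The accumulated area is bounded.* Fix $b$. Let $\Delta_{m,s}$ be the number of uses of mode $(m,s)$ in the first $b$ blocks, minus $b\,p_{m,s}$. Then

$$
|\Delta_{m,s}|\le1,\qquad\sum_{m,s}\Delta_{m,s}=0,\qquad M_b=\sum_{m,s}\Delta_{m,s}A^{m,s}.
$$

Let $e_m\in\mathbb C^n$ have entries $\exp(\mathrm i\pi mj/n)$, and let $S$ be the fixed order matrix. The constant $2$ in $A^{m,s}$ drops out because the $\Delta_{m,s}$ sum to zero. Therefore

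$$
M_b=\frac1{16}\Big[\operatorname{Im}X+\frac1RS\circ\operatorname{Re}Y\Big],\qquad X=\sum_{m,s}s\,\Delta_{m,s}\,e_me_m^*,\qquad Y=\sum_{m,s}\Delta_{m,s}\,e_me_m^*,
$$

where real and imaginary parts are taken entrywise.

In $X$ and $Y$, each $e_me_m^*$ has a coefficient in $[-2,2]$. Moreover, $\sum_{m=0}^{2n-1}e_me_m^*=2nI$. So $X$ and $Y$ have operator norm at most $4n$, and their real and imaginary parts have $\|\cdot\|_\square\le4$. By Lemma A.3,

$$
\|M_b\|_\square\le\frac{4+8J/R}{16}\le1 .
$$

*Conclusion.* If $K\ge8R$, then $B=\lfloor K/(8R)\rfloor\ge K/(16R)$. Lemma III.5 with $\beta=1$ gives (6). If $K<8R$, then $\theta_T=\theta_0$, and the first term of (6) is at least $D$ for a suitable $C$. ∎

#### B.5. Proof of Theorem III.7

Fix a block $b$ and write $M=M_{b-1}$. By antisymmetry and (7),

$$
\langle M,vu^\top-uv^\top\rangle=\frac1{n^2}\bar v^\top M\bar u\le-\gamma\|M\|_\square .
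$$

For any order matrix $S$ and any $a\in[0,2]^n$, Lemma A.3 gives

$$
\langle M,S\circ aa^\top\rangle=\frac1{n^2}a^\top(S\circ M)a\le8J\|M\|_\square .
$$

Whatever permutations the adversary chooses, (3) therefore implies

$$
\langle M,A_b\rangle\le\Big(-\frac\gamma{16}+\frac JR\Big)\|M\|_\square\le-\frac\gamma{32}\|M\|_\square .
$$

Again by (3), the entries of $A_b$ are at most $\frac1{16}+\frac1{2R}\le\frac18$ in absolute value. Hence

$$
\langle M_b,M_b\rangle\le\langle M_{b-1},M_{b-1}\rangle-\frac\gamma{16}\|M_{b-1}\|_\square+\frac1{64}.
$$

Summing over any number $B$ of executed blocks gives

$$
\sum_{b=0}^{B-1}\|M_b\|_\square\le\frac B{4\gamma}.\tag{9}
$$

Suppose $N\ge2$. If the rule had not stopped after block $N-1$, block $N$ would be executed. The left side of (9) with $B=N$ would then exceed $\lfloor N/2\rfloor/\gamma\ge N/(4\gamma)$, a contradiction.

So the rule stops after some block $B$ with $K/(32R)\le B\le N-1$ and $\|M_B\|_\square\le1/\gamma$. By (9), Lemma III.5 applies with $\beta=1/\gamma$, and gives (6). If $N<2$, then $K<16R$ and $\theta_T=\theta_0$, so (6) holds for a suitable $C$. ∎

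#### B.6. Proof of Theorem III.8

*The problem.* Let $\nu=\lfloor n/2\rfloor$. Set $\sigma_i=1$ for $i\le\nu$ and $\sigma_i=-\nu/(n-\nu)$ otherwise. Then $\sum_i\sigma_i=0$ and $\frac12\le|\sigma_i|\le1$. For $\theta=(x,y)$, define

$$
f_i(\theta)=\frac12x^2+2y^2+\sigma_i\,x(1+y).
$$

The Hessians have eigenvalues in $(0,5)$, the average is $f=\frac12x^2+2y^2$, and $\|\nabla f_i(0)\|\le1$. Start at $\theta_0=(0,-\delta)$ with $\delta=\min\{D,1\}$. Both assumptions hold.

*One step.* Let $Z(\theta)=x^2-y^2-2y$ and $Z_t=Z(\theta_t)$. Then $Z_0\ge\delta$. Since $Z(\theta)\le3\|\theta\|$ on the unit ball,

$$
\|\theta_T\|\ge\min\{1,Z_T/3\}.\tag{10}
$$

Write $\nabla f_i(\theta)=(U,V)$, where $U=x+\sigma_i(1+y)$ and $V=4y+\sigma_ix$. The terms containing $\sigma_i$ cancel in

$$
\nabla Z^\top\nabla f_i=2xU-2(1+y)V=4Z-2x^2-4y^2 .
$$

As $Z$ is quadratic,

$$
Z\big(\theta-\eta\nabla f_i(\theta)\big)=(1-4\eta)Z(\theta)+\eta(2x^2+4y^2)+\eta^2(U^2-V^2).
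$$

We have $V^2\le5(x^2+4y^2)$ and $\eta\le1/8$. So the last two terms sum to at least $\eta\|\theta\|^2+\eta^2U^2$.

Next, $\frac12\le|\sigma_i|\le|U|+|x|+|y|$ implies $U^2+\|\theta\|^2\ge1/12$. Hence $\frac\eta2\|\theta\|^2+\eta^2U^2\ge\eta^2/12$. For every choice of index, we conclude that

$$
Z_t\ge(1-4\eta_t)Z_{t-1}+\frac1{12}\big(\eta_t\|\theta_{t-1}\|^2+\eta_t^2\big).\tag{11}
$$

In particular, $Z_t\ge0$ for all $t$.

*Any order.* If $\sum_t\eta_t\le1/8$, then (11) gives $Z_T\ge\delta/2$, and both claims follow from (10).

Otherwise, let $t_0$ be the largest index with $\sum_{t\ge t_0}\eta_t>1/8$. This sum is at most $1/4$. For $t\ge t_0$, we have $\prod_{s>t}(1-4\eta_s)\ge1/2$. Unrolling (11) gives

$$
Z_T\ge\frac1{24}\sum_{t\ge t_0}\big(\eta_t\|\theta_{t-1}\|^2+\eta_t^2\big).\tag{12}
$$

By Cauchy–Schwarz, $\sum_{t\ge t_0}\eta_t^2\ge1/(64T)$. With (10), this proves the claim for arbitrary indices.

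*The fixed order.* The iterations $t_0,\dots,T$ split into at most $2K$ runs, on each of which $\sigma_{i_t}$ equals a constant $\sigma$. Consider a run with total step-size $h\le1/4$, and let $E$ be its contribution to the sum in (12). We claim that

$$
E\ge h^3/1024 .\tag{13}
$$

This is clear if $E\ge h^2/4$, so assume $E<h^2/4$.

Let $\tau_t$ be the total step-size of the run up to iteration $t$, and put $\psi_t=\min\{\tau_t,h-\tau_t\}$. The function $\tau\mapsto\min\{\tau,h-\tau\}$ is $1$-Lipschitz, with integral $h^2/4$ over $[0,h]$. With all sums taken over the run,

$$
\sum_t\eta_t\psi_t\ge\frac{h^2}4-\frac12\sum_t\eta_t^2\ge\frac{h^2}8 .
$$

The update of the first coordinate reads

$$
\sigma\eta_t=-(x_t-x_{t-1})-\eta_t(x_{t-1}+\sigma y_{t-1}).
$$

Multiply by $\psi_t$ and sum by parts. Since $\psi$ vanishes at both ends of the run,

$$
\sigma\sum_t\eta_t\psi_t=\sum_t(\psi_t-\psi_{t-1})x_{t-1}-\sum_t\eta_t\psi_t(x_{t-1}+\sigma y_{t-1}).
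$$

Now use $|\sigma|\ge1/2$, $|\psi_t-\psi_{t-1}|\le\eta_t$ and $\psi_t\le1/8$:

$$
\frac{h^2}{16}\le2\sum_t\eta_t\|\theta_{t-1}\|\le2\sqrt{hE}.
$$

This proves (13).

The values of $h$ over the at most $2K$ runs sum to more than $1/8$. By convexity, their cubes sum to at least $8^{-3}/(2K)^2$. So the sum in (12) is at least $2^{-21}/K^2$. It is also at least $1/(64T)$, as shown above. Hence $Z_T\ge c\,(1/T+1/K^2)$, and (10) completes the proof. ∎
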